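# Stationary Points of LQG Control via Input–Output-History Representation: CLS-Hardness and PLS-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the complexity of the stationary points that policy gradient methods (PGMs) seek in linear quadratic Gaussian (LQG) control with input–output-history (IOH) feedback. We use the plant assumptions of Sadamoto and Tanaka, with data and tolerances given in binary. First, we embed any sextic polynomial with leading part $\kappa\sum_i p_i^6$, $\kappa>0$, in the LQG cost, so that every approximate stationary point in the stabilizing set yields one of the polynomial. It follows that finding any approximate stationary IOH gain is CLS-hard. Next, we prove that the task performed by their PGM is PLS-complete. This task is to find an approximate stationary point of the relaxed cost that is no worse than the initial gain. Finally, we construct instances of size polynomial in $N$ and the history length on which every method whose steps stay in the initial sublevel set needs at least $2^N-1$ steps. The lower bounds hold for single-input plants and every prescribed history length. The hard plants are open-loop unstable, their order exceeds the history length, and their number of outputs grows.

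## 1. Introduction

A full-order LQG controller is obtained from two Riccati equations. Once the memory of the controller is limited, no such formula is known, and the design is usually left to local search. Sadamoto and Tanaka [1] gave this search a convenient form. They apply a static gain to the last $L$ inputs and outputs, add a small noise that makes the cost coercive, and prove that the PGM converges to a stationary point of this relaxed cost. Their theorem allows $L$ to be smaller than the plant order, which makes the method a tool for reduced-order design.

A stationary point is a modest goal compared with a global optimum, so one may expect a well-designed algorithm to find it efficiently. We show that this expectation fails in the worst case. The contributions are as follows.

First, we construct single-input plants whose LQG cost reproduces a prescribed polynomial landscape (Theorem 1). The construction controls the whole stabilizing set, including gains of large norm and gains near the stability boundary. As a result, finding any approximate stationary point is CLS-hard (Theorem 2).

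Second, we classify the problem solved by Algorithm 1 of [1]. Finding an approximate stationary point of the relaxed cost in the initial sublevel set is PLS-complete (Theorem 3). A polynomial-time algorithm for it would solve every polynomial local search problem.

Third, we give a lower bound that needs no complexity assumption (Theorem 4). On some instances, every polygonal path from the initial gain to an approximate stationary point within the initial sublevel set has exponentially many edges. No choice of step size or preconditioner avoids this. Finding an approximate stationary point in the component of the sublevel set that contains the initial gain is PSPACE-hard.

These results concern running time as a function of bit length. The hard plants are unstable, have many outputs, and have data of exponentially different magnitudes. The tolerance and the relaxation parameter are exponentially small. The results are therefore compatible with bounds that are polynomial in the inverse tolerance and the condition numbers.

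### Related Works

For state feedback, gradient dominance gives global convergence of the PGM [2]. The LQG cost in state-space coordinates has suboptimal stationary points [3]. Zheng and Tang [4] proved in continuous time that it has no suboptimal local minimum at full order, and gave a reduced-order example that has one. Fallah, Toso and Anderson [5] obtain convergence up to a truncation error for a restricted class of long-history policies. First-order conditions for reduced-order design go back to Hyland and Bernstein [6]. These works give no lower bound on the cost of finding a stationary point.

Known hardness results for output feedback concern the existence of a stabilizing gain. They include NP-hardness with bounded gains [7] and, recently, without bounds [8, 9, 10]. They do not apply here, because a stabilizing gain is given and a solution exists.

The relevant classes are PLS [11] and CLS [12]. Fearnley, Goldberg, Hollender and Savani proved that CLS equals PPAD ∩ PLS [13] and that finding KKT points of box-constrained quadratic programs is CLS-complete [14]. Unconstrained stationarity for general smooth functions is PLS-complete [15]. The hard functions there are specified by programs, whereas an LQG cost is a rational function of very special form.

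We borrow several devices. Gates are enforced by penalties, in the spirit of [14]. Two registers are updated alternately by a clock, as in Branicky's simulation of discrete maps [16]. The passage from local search to PSPACE follows [17]. We also use Sidon-type sets and the Newton–Schulz iteration.

### Notation

The backward shift is $\zeta$. For $g=\sum_k g_k\zeta^k$, the norms $\|g\|_1$ and $\|g\|_2$ refer to the coefficient sequence. We write $t_+^2=\max(t,0)^2$ and denote the spectral radius by $\rho(\cdot)$. All data are rational. Their *size* is their bit length, with $L$ counted in unary.

The symbol $\mathsf c$ denotes a computable positive bound of the form $2^{\mathrm{poly}(\mathrm{size})}$, which may change between occurrences. A parameter is chosen *large enough* when it exceeds finitely many such bounds for the data fixed before it, and *small enough* is the reciprocal notion. Such parameters have polynomial size.

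## 2. LQG Problem

Consider the plant
$$
x(t+1)=Ax(t)+Bu(t)+w(t),\qquad y(t)=Cx(t)+v(t), \tag{1}
$$
with $x\in\mathbb R^{n_x}$, $u\in\mathbb R^{n_u}$ and $y\in\mathbb R^{n_y}$. We adopt the following assumptions from [1].

**Assumption 1.** The pair $(A,B)$ is stabilizable. The noises $w,v$ are independent, white and zero-mean Gaussian, with covariances $V_w\ge0$ and $V_v>0$. The weights satisfy $Q>0$ and $R>0$.

**Assumption 2.** The plant is $L$-step observable, that is, $\mathcal O_L=[C^\top,\dots,(CA^{L-1})^\top]^\top$ has rank $n_x$.

Let $z(t)$ stack $u(t-L),\dots,u(t-1)$ and $y(t-L),\dots,y(t-1)$. An *IOH gain* $K$ defines the control law $u(t)=Kz(t)$. If the closed loop is stable, its cost is the stationary expectation
$$
J(K)=\mathbb E\,[\,y^\top Qy+u^\top Ru\,]. \tag{2}
$$
For $n_u=1$, IOH gains are the strictly proper controllers of order $L$ in observer canonical form [1, Lemma 2]. The equation $\nabla J(K)=0$ is then the first-order condition of fixed-order LQG design.

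## 3. Preliminary

### 3.1 History dynamics and the relaxed cost

Let $h(t)$ consist of $z(t)$ and the last $L$ values of $w$ and $v$. By [1, Lemma 1],
$$
h(t+1)=\Theta h(t)+\Pi_d\begin{bmatrix}w(t)\\v(t)\end{bmatrix}+\Pi_uu(t),\qquad y(t)=\Psi h(t)+v(t),\qquad z(t)=\Gamma h(t).
$$
The first equation shifts each history and appends its new sample. To form $\Psi h$, one recovers $x(t-L)$ from the window using $\mathcal O_L^\dagger$, propagates it to time $t$, and multiplies by $C$.

Put $\Theta_K=\Theta+\Pi_uK\Gamma$ and $\mathbb K=\{K:\rho(\Theta_K)<1\}$. For $K\in\mathbb K$, let $\Phi_K$ solve
$$
\Phi_K=\Theta_K^\top\Phi_K\Theta_K+\Psi^\top Q\Psi+\Gamma^\top K^\top RK\Gamma. \tag{3}
$$
The cost $J(K)$ is an affine function of $\Phi_K$. The relaxed cost of [1] is
$$
J^\epsilon(K)=J(K)+\epsilon\gamma(K),\qquad \gamma(K)=\operatorname{tr}\Phi_K .
$$
For an initial gain $K_0\in\mathbb K$ and $\epsilon\ge0$, write
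$$
\mathbb K_0^\epsilon=\{K\in\mathbb K: J^\epsilon(K)\le J^\epsilon(K_0)\}.
$$

**Lemma 1.** Suppose Assumptions 1 and 2 hold.

a) The nonzero eigenvalues of $\Theta_K$ are those of the closed loop together with those of a matrix that does not depend on $K$. This matrix has spectral radius at most $1-1/\mathsf c$.

b) Suppose $\|K\|\le\mathsf c$ and $\rho(\Theta_K)\le1-1/\mathsf c$. Then a ball of radius $1/\mathsf c$ around $K$ lies in $\mathbb K$. On this ball, $J$, $\gamma$ and their derivatives up to order two are bounded by $\mathsf c$.

c) If $\epsilon>0$, then $\mathbb K_0^\epsilon$ is compact and satisfies the hypothesis of b) uniformly.

*Proof.* See Appendix A.

In particular, we do not need the assumption on eigenvalue bifurcations that is used in [1] to obtain compactness.

### 3.2 Search problems

An instance consists of a plant and weights satisfying Assumptions 1 and 2, the length $L$, a gain $K_0\in\mathbb K$ and a tolerance $\delta>0$.

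**Definition 1.** The problem STATIONARY asks for any $K\in\mathbb K$ with $\|\nabla J(K)\|_F\le\delta$. Given also $\epsilon>0$, the problem DESCENT asks for $K\in\mathbb K_0^\epsilon$ with $\|\nabla J^\epsilon(K)\|_F\le\delta$.

Algorithm 1 of [1], stopped when the gradient is small, solves DESCENT.

We call $p\in[-1,1]^d$ an *$\eta$-KKT point* of a polynomial $q$ if, for every $i$,
$$
p_i>-1\ \Rightarrow\ \partial_iq(p)\le\eta,\qquad p_i<1\ \Rightarrow\ \partial_iq(p)\ge-\eta .
$$
We use two published results.

**(F1)** Finding an $\eta$-KKT point of a quadratic polynomial, with $\eta$ given in binary, is CLS-complete [14].

**(F2)** Let Boolean circuits compute $\mathsf S:\{0,1\}^N\to\{0,1\}^N$ and $\mathsf V:\{0,1\}^N\to\{0,\dots,2^N-1\}$. Finding $r$ with $\mathsf V(\mathsf S(r))\le\mathsf V(r)$ is PLS-complete [11, 13].

In (F2) we redefine $\mathsf S(r)=r$ at every solution. The solutions are then exactly the fixed points of $\mathsf S$, and $\mathsf S$ increases $\mathsf V$ by at least one elsewhere. We call such a pair $(\mathsf S,\mathsf V)$ a *local search instance*.

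## 4. Polynomial Landscapes in the LQG Problem

### 4.1 Construction of the plant

Fix $L\ge1$ and $d\ge2$, and define
$$
T_i=18\sum_{r=0}^{6}i^r(6d^6+1)^{6-r}\quad(1\le i\le d),\qquad n=7L\max_iT_i,\qquad \mu=T_1+1 .
$$
Let $M$ be a large integer and $\Lambda=M^3$. With scalar white noise $\omega$ of unit variance, consider
$$
s(t)=\Lambda^2s(t-\mu L)+u(t)+\omega(t). \tag{4}
$$
The state consists of the last $n$ values of $s$ and of $\omega$, so $n_x=2n$. The outputs are
$$
y_j(t)=s(t-jL)+v_j(t)\quad(1\le j\le n/L),\qquad y'_j(t)=\omega(t-j)+v'_j(t)\quad(1\le j\le n).
$$

The measurement noises are independent. We call the sensors $y_j$ with $j\in\mathcal A=\{T_i,T_i+1:1\le i\le d\}$ *accurate*. The standard deviation $\sigma_j$ of $v_j$ is $\Lambda^{-1}$ for $j=\mu$ and $\Lambda^{-3}$ for the other accurate sensors. Every remaining sensor has noise of standard deviation $\Lambda$.

An IOH gain can be written as
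$$
u=X_0u+\sum_jY_jy_j+\sum_jZ_jy'_j,
$$
where $X_0,Y_j,Z_j$ are arbitrary linear combinations of $\zeta,\dots,\zeta^L$. For $j\ge1$ put $X_j=Y_j$, with the two exceptions
$$
X_{\mu-1}=Y_{\mu-1}+\Lambda^2\zeta^L,\qquad X_\mu=Y_\mu-\Lambda^2X_0. \tag{5}
$$
Define
$$
\chi=1-\sum_{j\ge0}\zeta^{jL}X_j,\qquad \psi=1/\chi,\qquad g=\Big(1-X_0+\sum_j\zeta^jZ_j\Big)\psi .
$$

**Lemma 2.** Given rational $\beta_1,\dots,\beta_{n-L}$, one can choose $Q$ and $R$ in polynomial time so that Assumptions 1 and 2 hold and the following is true. A gain lies in $\mathbb K$ exactly when $\chi$ has no zero in the closed unit disc. For such gains,
$$
J=c_0+MP+\mathcal R, \tag{6}
$$
where $c_0$ is constant and
$$
P=\sum_k\beta_kg_k,\qquad \mathcal R=\|g\|_2^2+\sum_j\sigma_j^2\|Y_j\psi\|_2^2+\Lambda^2\sum_j\|Z_j\psi\|_2^2 .
$$

*Proof.* See Appendix B.

Each $g_k$ is a polynomial in the gain, so $P$ is exactly a polynomial. The spacing of the $T_i$ places different monomials at different lags, which lets us program $P$. The noisy sensors force their gains toward zero. The gain $X_0$ on past inputs sees no measurement noise, but the unstable mode ties it to a sensor gain through (5).

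### 4.2 Realization theorem

**Theorem 1.** Let $L\ge1$, $d\ge2$, $p^0\in\mathbb Q^d$ and $\eta\in(0,1)$ be given, together with
$$
f(p)=f_0(p)+\kappa\sum_{i=1}^dp_i^6,\qquad \deg f_0\le5,\quad\kappa>0. \tag{7}
$$
In polynomial time one can construct a single-input instance with $n_x\le Ld^{O(1)}$, a number $\epsilon_0>0$, and an affine map $\mathsf p$ from gains to $\mathbb R^d$ with $\mathsf p(K_0)=p^0$. They have the following properties.

a) Every $K\in\mathbb K$ with $\|\nabla J(K)\|_F\le2\delta$ satisfies $\|\nabla f(\mathsf p(K))\|\le\eta$.

b) For $0\le\epsilon\le\epsilon_0$, the set $\mathbb K_0^\epsilon$ is compact, and every $K\in\mathbb K_0^\epsilon$ satisfies
$$
f(\mathsf p(K))\le f(p^0)+\eta,\qquad \|\nabla J^\epsilon(K)-\nabla J(K)\|_F\le\delta .
$$

Moreover, STATIONARY has a solution of polynomial size on this instance.

*Proof.* See Appendix C.

The main difficulty is that a) covers all of $\mathbb K$, although $\mathcal R$ is unbounded there. We handle it by differentiating along the dilation $\zeta\mapsto r\zeta$, which increases $\mathcal R$ whenever $\mathcal R$ is large.

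## 5. Complexity Analysis

### 5.1 Arbitrary stationary points

The next lemma replaces box constraints by polynomial walls. Let $\operatorname{clip}$ be the coordinatewise projection onto $[-1,1]^d$.

**Lemma 3.** Let a polynomial $q$ of degree at most four, a rational point $p^0\in[-1,1]^d$ and $\eta\in(0,1)$ be given. In polynomial time one can construct $\eta'\in(0,1)$, a polynomial $f(p,p')$ of the form (7) in $p$ and auxiliary variables $p'$, and a point $(p^0,p'^0)$ such that:

a) if $\|\nabla f(p,p')\|\le\eta'$, then $\operatorname{clip}p$ is an $\eta$-KKT point of $q$;

b) if $f(p,p')\le f(p^0,p'^0)+\eta'$, then $q(\operatorname{clip}p)\le q(p^0)+\eta$.

*Proof.* See Appendix D.

**Theorem 2.** For every fixed $L\ge1$, STATIONARY is CLS-hard. This holds for single-input plants on which a solution of polynomial size exists.

*Proof.* Apply Lemma 3 to an instance of (F1), and then apply Theorem 1 with tolerance $\eta'$. By part a) of both results, any solution of STATIONARY yields an $\eta$-KKT point. ∎

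### 5.2 Stationary points reached by descent

We next simulate discrete local search in a sublevel set.

**Lemma 4.** From a local search instance $(\mathsf S,\mathsf V)$ one can construct in polynomial time a quartic $q$, a rational point $p^0\in[-1,1]^d$ with $p_1^0>0$, and $\eta\in(0,1)$. Put
$$
\mathcal S_q=\{p\in[-1,1]^d:q(p)\le q(p^0)+\eta\}.
$$
There are locally constant, polynomial-time computable labels
$$
\ell_+:\mathcal S_q\cap\{p_1\ge0\}\to\{0,1\}^N,\qquad \ell_-:\mathcal S_q\cap\{p_1\le0\}\to\{0,1\}^N,
$$
with $\ell_+(p^0)=0$, such that:

a) where $p_1=0$, either $\ell_-=\mathsf S(\ell_+)$ or $\ell_+=\mathsf S(\ell_-)$;

b) at an $\eta$-KKT point in $\mathcal S_q$, every label that is defined is a fixed point of $\mathsf S$.

*Proof.* See Appendix E.

**Theorem 3.** DESCENT is PLS-complete. It remains PLS-hard for single-input plants and every fixed $L\ge1$.

*Proof.* See Appendix F.

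### 5.3 Lower bounds for descent methods

Call $K_0,K_1,\dots,K_I$ a *descent path* if every segment $[K_i,K_{i+1}]$ lies in $\mathbb K_0^\epsilon$. The PGM with the step sizes of [1, Theorem 2] produces such a path, as the proof of that theorem shows. So does any natural gradient, Newton or quasi-Newton method along whose steps the cost never exceeds its initial value.

**Theorem 4.**

a) For all $N,L\ge1$ there are a single-input instance of size polynomial in $N$ and $L$, and a number $\epsilon_0>0$ of polynomial size, with the following property. For $0\le\epsilon\le\epsilon_0$, every descent path with $\|\nabla J^\epsilon(K_I)\|_F\le\delta$ has $I\ge2^N-1$.

b) For every fixed $L\ge1$ and single-input plants, it is PSPACE-hard to find a solution of DESCENT in the connected component of $\mathbb K_0^\epsilon$ that contains $K_0$.

*Proof.* See Appendix F.

Part b) applies in particular to computing the gain at which Algorithm 1 of [1] stops.

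**Remark 1.** The reductions are polynomial in $L$, and $n_x/L$ is bounded by a polynomial in the size of the problem being encoded. Hence, for any fixed $a>0$, Theorems 2 and 3 remain true when $L$ is part of the input and $L\ge n_x^{1-a}$. Some restriction on $L$ is necessary: for $L\ge n_x$, the Riccati solution gives a global minimizer of $J$ [1, Theorem 1].

## 6. Conclusion

With short histories, computing a stationary point of the LQG cost is CLS-hard. Computing one of the relaxed cost in the initial sublevel set is PLS-complete, and can require exponentially many descent steps. Efficient guarantees therefore need further hypotheses, such as good conditioning or a long enough history. We have not determined the exact class of STATIONARY or the complexity for a bounded number of outputs. Our results also do not address gradient dominance when the LQG controller itself is an IOH gain of length $L$.

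## Appendix A. Proof of Lemma 1

**a)** The noise histories form a nilpotent block, so we may set them to zero. Let $[u]$ and $[y]$ be the two windows, and let $\mathcal H[u]$ be the zero-state response in the window. Put $\Pi^\perp=I-\mathcal O_L\mathcal O_L^\dagger$ and $e=\Pi^\perp([y]-\mathcal H[u])$.

The subspace $e=0$ consists of the histories of noise-free plant trajectories. It is invariant, and $\Theta_K$ acts on it as the closed loop.

In general, the appended output continues the least-squares trajectory exactly. Hence $e$ evolves by $e\mapsto\Pi^\perp\Sigma e$, where $\Sigma$ is the nilpotent block shift. This map is a contraction and does not depend on $K$. If it had an eigenvalue of modulus one, equality of norms would give $\Pi^\perp\Sigma e=\Sigma e$ for the eigenvector. This contradicts nilpotency, so the map is Schur stable.

For a real matrix $F$ with eigenvalues $\lambda_i$, let
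$$
D(F)=\det(I-F\otimes F)=\prod_{i,j}(1-\lambda_i\lambda_j).
$$
One factor equals $1-\rho(F)^2$. If $F$ is rational and Schur stable, then $|D(F)|\ge1/\mathsf c$ and all factors have modulus at most two. Thus $1-\rho(F)\ge1/\mathsf c$.

**b)** The hypothesis gives $|D(\Theta_K)|\ge1/\mathsf c$. The polynomial $K\mapsto D(\Theta_K)$ vanishes on $\partial\mathbb K$, and its derivatives near $K$ are bounded by $\mathsf c$. This gives the ball. Cramer's rule applied to (3) gives the remaining bounds.

**c)** On $\mathbb K_0^\epsilon$ we have $\operatorname{tr}\Phi_K\le J^\epsilon(K_0)/\epsilon\le\mathsf c$. Since $R>0$, equation (3) gives $\|K\|\le\mathsf c$.

Let $\Theta_Kh=\lambda h$ with $\|h\|=1$ and $|\lambda|\ge1/2$. The noise part of $h$ vanishes, and its input and output at lag $l$ are $\lambda^{-l}K\Gamma h$ and $\lambda^{-l}\Psi h$. Hence $\|K\Gamma h\|^2+\|\Psi h\|^2\ge4^{-L}/L$. By (3),
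$$
(1-|\lambda|^2)h^*\Phi_Kh=\|Q^{1/2}\Psi h\|^2+\|R^{1/2}K\Gamma h\|^2\ge1/\mathsf c .
$$
This is a uniform stability margin, and compactness follows. ∎

## Appendix B. Proof of Lemma 2

The $s$-part of the state is controllable and the $\omega$-part is nilpotent, so the plant is stabilizable. Over $L$ steps, each sensor $y_j$ reads one group of $L$ consecutive states. The sensors $y'_j$ read the $\omega$-part directly. Thus Assumption 2 holds.

Multiplying (4) by $1-X_0$, substituting the control law and using (5) gives
$$
\chi s=\Big(1-X_0+\sum_j\zeta^jZ_j\Big)\omega+\sum_jY_jv_j+\sum_jZ_jv'_j .
$$
Without noise we have $u=(1-\Lambda^2\zeta^{\mu L})s$. Hence the nonzero closed-loop eigenvalues are the reciprocals of the zeros of $\chi$, and Lemma 1a) gives the description of $\mathbb K$. In the stationary regime,
$$
\mathbb E\,s(t)^2=\mathcal R,\qquad \mathbb E\,s(t)\omega(t-k)=g_k .
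$$

Define a symmetric matrix $Q_0$ as follows.

- Its diagonal block is $(L/n)I$ on the sensors $y_j$ and a multiple of $I$ on the sensors $y'_j$.
- Its entry linking $y_1$ to $y'_{L+k}$ is $M\beta_k/2$.
- Its other entries are zero.

Choose the multiple large enough that $Q_0\ge\frac{L}{2n}I$. Then $\mathbb E\,(Cx)^\top Q_0Cx=\mathcal R+MP+\text{const}$.

By (4),
$$
u(t-L)=s(t-L)-\Lambda^2s(t-(\mu+1)L)-\omega(t-L)=\ell^\top Cx(t)
$$
for a fixed vector $\ell$. Set $R=L/(4n\|\ell\|^2)$ and $Q=Q_0-R\ell\ell^\top>0$. By stationarity, the term $-R\ell\ell^\top$ cancels $R\,\mathbb Eu^2$. The direct contribution of $v$ to (2) is the constant $\operatorname{tr}(QV_v)$. This proves (6). ∎

## Appendix C. Proof of Theorem 1

We use coordinates $\theta=(a,b)$. Here $a$ collects the coefficients of the $X_j$ with $j\in\mathcal A$. The vector $b$ collects those of all other $X_j$, including $X_0$, and of all $Z_j$. By (5), $\theta$ and $K$ are related by an affine bijection, and
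$$
\|\nabla_\theta J\|\le(1+\Lambda^2)\|\nabla J\|_F .
$$
We set $\delta=1/(2+2\Lambda^2)$.

The *weight* of a coordinate is the power of $\zeta$ that it multiplies in $\zeta^{jL}X_j$ or $\zeta^jZ_j$. Let $\mathcal E=\sum_i(\text{weight of }\theta_i)\,\theta_i\partial_{\theta_i}$ and $\mathcal D=\zeta\,d/d\zeta$. Then $\mathcal E\psi=\mathcal D\psi$ and $\mathcal Eg=\mathcal Dg$.

Until the choice of $\epsilon_0$, the bounds $\mathsf c$ do not depend on $M$, and $M$ is taken large enough.

**Step (a): choice of the polynomial $P$.** Put $\tau_i=T_iL+1$ and
$$
a_i(\zeta)=\zeta^{T_iL}X_{T_i}+\zeta^{(T_i+1)L}X_{T_i+1}=\sum_{l=0}^{2L-1}a_{il}\zeta^{\tau_i+l}.
$$
At $b=0$ we have
$$
g=\Big(1-\sum_ia_i\Big)^{-1}=\sum_\alpha\binom{|\alpha|}{\alpha}\prod_ia_i^{\alpha_i}.
$$
The term with multi-index $\alpha\ne0$ has exponents in $L\sum_i\alpha_iT_i+[1,2L|\alpha|]$.

For $|\alpha|\le6$, the digits of $\sum_i\alpha_iT_i/18$ in base $6d^6+1$ are the power sums $\sum_i\alpha_ii^r$, $0\le r\le6$. These determine $\alpha$ by Newton's identities. Consequently, the exponent ranges with $1\le|\alpha|\le6$ are pairwise disjoint. They lie below all ranges with $|\alpha|>6$ and do not exceed $n-L$.

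The lowest coefficient of the term $\alpha$ is a positive multiple of $\prod_ia_{i0}^{\alpha_i}$. The coefficients of $a_i^2$ are the sums $\sum_{l+l'=k}a_{il}a_{il'}$. By choosing $\beta$, we can therefore make $P(a,0)$ any sum of

- a polynomial of degree at most six in $(a_{10},\dots,a_{d0})$ without constant term, and
- a Hankel quadratic form in each block $a_i$.

We use the Hankel forms
$$
H_i(a_i)=\sum_{l,l'}\frac{a_{il}a_{il'}}{(2\tau_i+l+l')^2}=\int_0^1a_i(r)^2\ln\frac1r\,\frac{dr}r,\qquad \mathcal EH_i=\int_0^1a_i(r)^2\,\frac{dr}r .
$$
Both are rational and positive definite, so their eigenvalues are at least $1/\mathsf c$. Let $\ell_i$ minimize $H_i$ among vectors with first entry one. Define
$$
\bar f(a)=f(a_{10},\dots,a_{d0})+\sum_i\big(H_i(a_i)-H_i(\ell_i)a_{i0}^2\big)=f(a_{10},\dots,a_{d0})+\sum_iH_i(a_i-a_{i0}\ell_i).
$$

By (7) and the positivity of $H_i$ and $\mathcal EH_i$, there is $\varrho\le\mathsf c$ such that $\|a\|_1\ge\varrho$ implies $\mathcal E\bar f\ge1$ and $\bar f\ge f(p^0)+1$. Choose $\beta$ so that $P(a,0)=\bar f(4\varrho a)-f(0)$.

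Set $\mathsf p=4\varrho(a_{10},\dots,a_{d0})$. Let $K_0$ have $b=0$ and $a_i^0=p_i^0\ell_i/(4\varrho)$. Then
$$
\|a\|_1\ge\tfrac14\ \Longrightarrow\ \mathcal EP(a,0)\ge1\ \text{ and }\ P(a,0)\ge P(a^0,0)+1. \tag{8}
$$
In particular $\|a^0\|_1<1/4$, so $K_0\in\mathbb K$. The derivative of $\bar f$ along $\ell_i$ is $\partial_if$, and $H_i\ge0$. Therefore
$$
\|\nabla f(\mathsf p)\|\le\mathsf c\|\nabla_aP(a,0)\|,\qquad f(\mathsf p)-f(p^0)\le P(a,0)-P(a^0,0). \tag{9}
$$

**Step (b): estimates on all of $\mathbb K$.** Stability gives $\|\chi\|_1\le2^{n+L}$, so the coefficients of every $X_j$ are bounded by $\mathsf c$. We have $\mathcal R=\|g\|_2^2+\sum_r\|r\psi\|_2^2$, where $r$ ranges over the polynomials $\sigma_jY_j$ and $\Lambda Z_j$. Each $r$ is a constant multiple of one $X_j$ or $Z_j$, except
$$
r_\mu=\Lambda X_0+\Lambda^{-1}X_\mu,\qquad r_{\mu-1}=\Lambda^{-3}X_{\mu-1}-\Lambda^{-1}\zeta^L .
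$$
Since $\|r\|_2\le\|\chi\|_1\|r\psi\|_2$, we obtain
$$
\|b\|_1\le\mathsf c(1+\mathcal R^{1/2})/\Lambda,\qquad |P|+|\mathcal EP|\le\mathsf c\,\mathcal R^{1/2}. \tag{10}
$$

Next, the definition of $g$ gives
$$
\psi=g+\Lambda^{-1}r_\mu\psi-\Lambda^{-2}X_\mu\psi-\sum_j\zeta^jZ_j\psi .
$$
For large $M$, this implies $\|\psi\|_2\le2\mathcal R^{1/2}$.

Each $r$ vanishes at zero and satisfies $\mathcal Er=\mathcal Dr+k_rr+e_r$ with a constant $k_r\ge0$. The error $e_r$ is zero except for $r_\mu$ and $r_{\mu-1}$, where $\|e_r\|_1\le\mathsf c/\Lambda$. Hence
$$
\mathcal E\|r\psi\|_2^2\ge2\sum_kk\,(r\psi)_k^2+2\langle r\psi,e_r\psi\rangle\ge\|r\psi\|_2^2-\|e_r\|_1^2\|\psi\|_2^2 .
$$
Also, $g_0=1$ gives $\mathcal E\|g\|_2^2=2\sum_kkg_k^2\ge\|g\|_2^2-2$. Summing these inequalities, for large $M$,
$$
\mathcal E\mathcal R\ge\tfrac12\mathcal R-2\quad\text{on }\mathbb K. \tag{11}
$$

**Step (c): stationary points.** Suppose $\|\nabla J\|_F\le2\delta$, so that $\|\nabla_\theta J\|\le1$. Then $\mathcal EJ\le(n+L)\|\theta\|\le\mathsf c(1+\mathcal R^{1/2})$. By (6) and (11),
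$$
M\,\mathcal EP+\tfrac14\mathcal R\le\mathsf c .
$$
Together with (10), this gives
$$
\mathcal R\le\mathsf cM^2,\qquad \|b\|_1\le\mathsf c/M^2,\qquad \mathcal EP\le\mathsf c/M .
$$
The polynomial $P$ has derivatives up to order two bounded by $\mathsf c$ on this range. Hence $\mathcal EP(a,0)\le\mathsf c/M<1$. By (8), $\theta$ lies in
$$
\mathcal N=\{\|a\|_1\le\tfrac14,\ \|b\|_1\le\tfrac14\}.
$$

On $\mathcal N$ we have $\|\chi-1\|_1\le1/2$ and $\|\psi\|_1\le2$. Write $\mathcal R=\mathcal R_1+\mathcal R_2$, where $\mathcal R_1$ is $\Lambda^2$ times the sum of $\|X\psi\|_2^2$ over the polynomials $X$ that make up $b$. Expanding $\|r_\mu\psi\|_2^2$ shows that $\mathcal R_2$ and its gradient are bounded by $\mathsf c$ on $\mathcal N$.

A variation $\dot\chi$ changes $\psi$ by $-\psi^2\dot\chi$. Thus the derivative of $\mathcal R_1$ in the direction $(0,b)$ is at least $2(1-2\|b\|_1)\mathcal R_1\ge\mathcal R_1$. Its derivative in any coordinate of $a$ is at most $4\mathcal R_1$ in modulus.

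The first estimate and $\|\nabla_\theta J\|\le1$ give $\mathcal R_1\le\mathsf cM\|b\|_1\le1$. The second then gives $\|\nabla_a\mathcal R\|\le\mathsf c$. Therefore $\|\nabla_aP(a,0)\|\le\mathsf c/M$, and a) follows from (9).

**Step (d): sublevel sets.** Suppose $J(K)\le J(K_0)+1$. Since $\mathcal R\le\mathsf c$ at $K_0$,
$$
MP(\theta)+\mathcal R\le MP(a^0,0)+\mathsf c .
$$
By (10), again $\mathcal R\le\mathsf cM^2$ and $\|b\|_1\le\mathsf c/M^2$. Hence $P(a,0)\le P(a^0,0)+\mathsf c/M$. By (8) and (9), $\theta\in\mathcal N$ and $f(\mathsf p)\le f(p^0)+\eta$.

Now fix $M$. On $\mathcal N$, every zero of $\chi$ satisfies $|\zeta|^{n+L}\ge2$. By Lemma 1a) and b), we can choose $\epsilon_0$ so that $\epsilon_0(\gamma+\|\nabla\gamma\|_F)\le\delta$ on $\mathcal N$.

If $\epsilon\le\epsilon_0$ and $K\in\mathbb K_0^\epsilon$, then $J(K)\le J(K_0)+\epsilon\gamma(K_0)\le J(K_0)+1$. Thus $\mathbb K_0^\epsilon$ is a closed subset of the compact set $\mathcal N\subset\mathbb K$, and b) follows.

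Finally, $J$ has a minimizer in $\mathcal N$. By Lemma 1b), rounding it to polynomially many bits gives a solution of STATIONARY. ∎

## Appendix D. Proof of Lemma 3

Put $p_{i0}=p_i$ and introduce variables $p_{i1},\dots,p_{ik}$. With $e_{ij}=p_{i,j+1}-p_{ij}^2$ for $0\le j<k$, define
$$
f=q(p)+E\sum_{i,j}e_{ij}^2+\kappa\sum_i\sum_{j=0}^kp_{ij}^6,\qquad \kappa=\frac{\eta}{24\,d\,2^k}.
$$
We choose $k$, then a large enough $E$, then a small enough $\eta'$. The initial auxiliary values are obtained by repeated squaring with rounding. They lie in $[-1,1]$ and give $f(p^0,p'^0)\le q(p^0)+\eta/4$.

Let $m=\max(1,\max_{i,j}|p_{ij}|)$. Choose $G\ge1$, depending only on $q$, such that $|q(p)|$ and $\|\nabla q(p)\|_1$ are at most $Gm^4$. Under either hypothesis of the lemma,
$$
E\sum_{i,j}e_{ij}^2+\kappa\max_{i,j}p_{ij}^6\le3Gm^5. \tag{12}
$$
For b), this follows directly from the value of $f$. For a), differentiate $f$ in the direction $(2^jp_{ij})_{i,j}$. The derivative is
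$$
\langle p,\nabla q\rangle+E\sum_{i,j}2^{j+2}e_{ij}^2+6\kappa\sum_{i,j}2^jp_{ij}^6,
$$
and it is at most $m$ for small $\eta'$.

By (12), $m\le m_0:=3G/\kappa$, a bound independent of $E$. Each squaring multiplies an error smaller than one by at most $2m_0+1$. Taking $E$ large therefore makes every $p_{ij}$ as close to $p_i^{2^j}$ as required. In particular,
$$
\|p\|_\infty\le(m_0+1)^{2^{-k}} .
$$
Since $\log_2m_0=k+O(\log(dG/\eta))$, a polynomially bounded $k$ ensures that clipping changes $q$ and each $\partial_iq$ by at most $\eta/4$. Since $q(p)\le f$, part b) follows.

For a), fix $i$ and consider the direction with $\dot p_{i0}=1$ and $\dot p_{i,j+1}=2p_{ij}\dot p_{ij}$. It leaves all $e_{ij}$ unchanged to first order. For large $E$ and small $\eta'$, we obtain
$$
|\partial_iq(p)+\phi(p_i)|\le\eta/4,\qquad \phi(t)=6\kappa\sum_{j=0}^k2^jt^{6\cdot2^j-1}.
$$
The function $\phi$ is odd and increasing, and $\phi(1)\le\eta/2$. If $p_i>-1$, then $\partial_iq(p)\le3\eta/4$, so $\partial_iq(\operatorname{clip}p)\le\eta$. The case $p_i<1$ is symmetric. ∎

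## Appendix E. Proof of Lemma 4

In this appendix $x,y\in[0,1]^N$ are two registers, and $\bar x,\bar y$ are their nearest Boolean points.

**Step (a): a spiral landscape.** On $[0,1]$ define
$$
\operatorname{st}(t)=8\big[(t-\tfrac14)_+^2-2(t-\tfrac12)_+^2+(t-\tfrac34)_+^2\big],\qquad \operatorname{well}(t)=t^2-2(t-\tfrac14)_+^2+2(t-\tfrac34)_+^2 .
$$
The first function takes values in $[0,1]$. Within distance $1/4$ of $0$ or $1$, it equals that integer and the second function equals the squared distance to it. Elsewhere $\operatorname{well}\ge1/16$.

Write the circuits for $\mathsf S$ and $\mathsf V$ with NAND gates, replace each gate by $1-ab$, and feed them the inputs $\operatorname{st}(x_i)$. This gives $C^1$ functions $\tilde{\mathsf S}(x)\in[0,1]^N$ and $\tilde{\mathsf V}(x)\in[0,2^N-1]$. They equal $\mathsf S(\bar x)$ and $\mathsf V(\bar x)$ whenever $\|x-\bar x\|_\infty\le1/4$.

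Let $\nu=2^{-N-8}$ and $\Delta=\|y-\tilde{\mathsf S}(x)\|^2$. Define
$$
W_0=\sum_i\operatorname{well}(x_i),\qquad W_1=W_0+\Delta,\qquad F_0=W_0-\nu\tilde{\mathsf V}(x),\qquad F_1=F_0+\Delta-\frac\nu2 .
$$
Obtain $W_2,W_3,F_2,F_3$ from $W_0,W_1,F_0,F_1$ by exchanging $x$ and $y$, and read indices modulo four. For an angle $\phi$, put
$$
F(x,y,\phi)=\sum_{j=0}^3\big(\cos(\phi-j\pi/2)\big)_+^2\,F_j-\frac\nu{16}\sin4\phi .
$$
We have $F(0,0,0)\le0$. Let $\mathcal S=\{F\le\nu\}$.

In quadrant $j$, write $\phi=j\pi/2+\vartheta$ with $0\le\vartheta\le\pi/2$. On $\mathcal S$,
$$
W_j\cos^2\vartheta+W_{j+1}\sin^2\vartheta\le1/128. \tag{13}
$$
Since $\cos4\vartheta=1-2\sin^22\vartheta\ge1-2\sin2\vartheta$,
$$
\partial_\phi F\le\big(F_{j+1}-F_j+\tfrac\nu2\big)\sin2\vartheta-\tfrac\nu4. \tag{14}
$$

*Claim.* At each point of $\mathcal S$, either $\bar x=\bar y$ is a fixed point of $\mathsf S$, or some feasible direction with entries bounded by one has derivative at most $-\eta_0$, where $\eta_0=\nu^2/(128N)$.

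By symmetry it suffices to treat quadrants $0$ and $1$.

In quadrant $0$, the bracket in (14) equals $\Delta$. If $\partial_\phi F>-\nu/8$, then $\Delta\sin\vartheta\ge\nu/16$. The derivative along $\dot y=\tilde{\mathsf S}(x)-y$ is then
$$
-2\Delta\sin^2\vartheta\le-\frac{\nu^2}{128\Delta}\le-\eta_0 .
$$

In quadrant $1$, suppose first that $W_1\ge1/16$. By (13), $W_2\le1/128$. The bracket is then at most $1/128-1/16+\nu2^N<0$.

Suppose instead that $W_1<1/16$. Then $\|x-\bar x\|_\infty<1/4$ and $\|y-\mathsf S(\bar x)\|_\infty<1/4$. Hence $\bar y=\mathsf S(\bar x)$ and $W_2=\Delta\le W_1$. The bracket is at most $\nu(\mathsf V(\bar x)+1-\mathsf V(\bar y))$, which is nonpositive unless $\bar x$ is a fixed point. A nonpositive bracket gives $\partial_\phi F\le-\nu/4$, so the claim follows.

The same case distinction shows that, on $\mathcal S$, $\|y-\bar y\|_\infty<1/4$ when $\cos\phi\le0$, and $\|x-\bar x\|_\infty<1/4$ when $\cos\phi\ge0$. The labels $\ell_+=\bar x$ and $\ell_-=\bar y$ are therefore locally constant on their domains. By (13), $\bar y=\mathsf S(\bar x)$ at $\phi=\pi/2$, and $\bar x=\mathsf S(\bar y)$ at $\phi=3\pi/2$.

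**Step (b): polynomial approximation.** Regard $F$ as a function of $x$, $y$ and $(c,s)=(\cos\phi,\sin\phi)$. It is computed by a polynomial-size circuit with additions, multiplications and ramps $t_+^2$. The ramp arguments lie in $[-1,1]$, and all gate values are bounded by $\mathsf c$.

We use the following observation, proved by induction over the gates. In such a circuit, errors of size $e\le1/\mathsf c$ in the inputs, gate outputs and gate derivatives change all values and chain-rule derivatives by at most $\mathsf ce$.

Let $\varphi_0(t)=t$ and $\varphi_{k+1}=\varphi_k(3-\varphi_k^2)/2$. These functions are odd, and are increasing and concave on $[0,1]$. One iteration multiplies a value in $[0,1/2]$ by at least $11/8$. For a value in $[1/2,1]$, it multiplies the distance to one by at most $3/4$. Thus $1-\varphi_k(e)\le e$ for some $k=O(\log(1/e))$.

Replace each ramp by $t^2(1+\varphi_k(t))/2$. Concavity gives $t\varphi_k'(t)\le2(1-\varphi_k(t/2))$ on $[0,1]$. The errors in the value and the derivative are therefore at most
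$$
|t|\big(1-\varphi_k(|t|/2)\big)\le2e .
$$
We obtain a polynomial-size circuit with additions and multiplications only. Its gate values are bounded by $\mathsf c$, and it approximates $F$ and its first derivatives to any prescribed accuracy $1/\mathsf c$.

**Step (c): reduction to a quartic.** Let $(c,s)$ range over $[-2,2]^2$. Introduce one variable for each gate, in a symmetric interval whose radius exceeds all true gate values by at least one. Let $e_j$ be the difference between the $j$-th gate variable and the result of its operation on its argument variables. Define
$$
q=(\text{output variable})+E\Big[(c^2+s^2-1)^2+\sum_je_j^2\Big].
$$
Rescale the box to $[-1,1]^d$, with first coordinate $p_1=c/2$. The point $p^0$ has $x=y=0$, $(c,s)=(1,0)$ and gate values rounded finely enough. Take $E$ large enough and $\eta$ small enough.

On $\mathcal S_q$, the bracket is at most $\mathsf c/E$. Hence $(c,s)$ is close to the unit circle and has a well-defined angle $\phi$. By the observation in Step (b), the gate variables are close to their true values at $(x,y,\phi)$. In particular, the gate variables and $(c,s)$ are interior to their intervals.

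It follows that the continuous map $p\mapsto(x,y,\phi)$ sends $\mathcal S_q$ into $\mathcal S$. The labels of Step (a) thus pull back to $\mathcal S_q$ and satisfy a).

Suppose that at $p\in\mathcal S_q$ the first alternative of the claim fails, and take the descent direction that the claim provides. Extend it by $(\dot c,\dot s)=(-s,c)\dot\phi$ and by the chain rule through the gates, evaluated at the current gate variables.

The resulting direction is feasible, has $\ell_1$-norm at most $\mathsf c$, and leaves the bracket unchanged to first order. The derivative of $q$ along it is at most $-\eta_0/2$. At an $\eta$-KKT point, this derivative would be at least $-\mathsf c\eta$. For small $\eta$, the point $p$ is therefore not an $\eta$-KKT point, which proves b). ∎

## Appendix F. Proofs of Theorems 3 and 4

Given a local search instance, apply Lemma 4, Lemma 3 and Theorem 1 in this order. Let $\pi(K)$ be the clipped vector of the original, non-auxiliary coordinates of $\mathsf p(K)$.

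Let $0\le\epsilon\le\epsilon_0$. By Theorem 1b) and Lemma 3b), $\pi$ maps $\mathbb K_0^\epsilon$ continuously into $\mathcal S_q$, and $\pi(K_0)=p^0$. Suppose $K\in\mathbb K_0^\epsilon$ and $\|\nabla J^\epsilon(K)\|_F\le\delta$. Then $\|\nabla J(K)\|_F\le2\delta$. By Theorem 1a) and Lemma 3a), $\pi(K)$ is an $\eta$-KKT point. By Lemma 4b), its labels are fixed points of $\mathsf S$.

**Proof of Theorem 3.** Taking $\epsilon=\epsilon_0$ and using (F2) gives PLS-hardness.

For membership, let $k$ be the number of entries of $K$. Consider the points of the grid $K_0+e\,\mathbb Z^k$ that lie in $\mathbb K_0^\epsilon$, where $e$ is small enough. By Lemma 1c), they have polynomial size. Membership, cost and gradient are computable in polynomial time by a stability test and rational linear algebra.

Suppose $\|\nabla J^\epsilon\|_F>\delta$ at such a point. By Lemma 1b), changing a suitable entry by $\pm e$ preserves stability and lowers the cost by at least $e\delta/(2k)$. This move, together with the integer potential $\lfloor2kJ^\epsilon/(e\delta)\rfloor$ and the start $K_0$, defines a PLS problem. Its local optima solve DESCENT. ∎

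**Proof of Theorem 4.** For a), identify bit strings with integers and take $\mathsf S(r)=\min(r+1,2^N-1)$ and $\mathsf V(r)=r$. Label a gain by $\ell_+(\pi(K))$ if $\pi(K)_1\ge0$, and by $\ell_-(\pi(K))$ otherwise.

The sign of $\pi(K)_1$ is the sign of an affine function of $K$. Along a segment in $\mathbb K_0^\epsilon$, we therefore switch between $\ell_+$ and $\ell_-$ at most once. By local constancy and Lemma 4a), the label changes by at most one on each segment. It equals $0$ at $K_0$ and $2^N-1$ at $K_I$. Hence $I\ge2^N-1$.

For b), let $\mathsf S^\infty(r)$ be the fixed point reached by iterating $\mathsf S$ from $r$. By Lemma 4a), $\mathsf S^\infty$ of the label is a locally constant function on $\mathbb K_0^\epsilon$. Every solution of DESCENT in the component of $K_0$ therefore has label $\mathsf S^\infty(0)$.

Given a polynomial-space machine and an input, let $r$ encode a step counter and a configuration, with the initial pair encoded as $0$. Let $\mathsf V$ be the counter. Until the counter is full, let $\mathsf S$ increase it and perform one step of the machine, repeating halting configurations. A counter with polynomially many bits suffices for $\mathsf S^\infty(0)$ to contain the halting configuration. This proves PSPACE-hardness. ∎
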